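\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\defn}[1]{\textit{#1}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Quadratic-Penalty Huffman Coding in $n^{3/2+o(1)}$ Arithmetic Operations, with a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prefix codes minimizing the mean codeword length can be found in near-linear time, even under a length limit. For the quadratic penalty $\alpha l+\beta l^2$, which arises in minimizing queueing delay, the best bound has been the $O(n^2)$ of the Package-Merge algorithm. This paper shows that $O(n^{3/2}\log^2 n)$ arithmetic operations suffice. The algorithm extends to $D$-ary codes with minimum and maximum lengths and to polynomial penalties of fixed degree with nonnegative $b$-bit integer coefficients, at an additional cost of $O(nb\log n)$. The exponent $3/2$ is optimal for binary codes when $\alpha$ and $\beta$ are part of the input, provided that the Strong Exponential Time Hypothesis holds for machines with unit-cost real arithmetic. Under the same conditions, Package-Merge has the optimal exponent for the quadratic penalty with length limit $n^a$, for every $0<a\le 1/2$.
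\end{abstract}

\section{Introduction}

Consider a source with $n$ symbols of positive weights $p_1,\ldots,p_n$, to be encoded by a prefix code over $D$ output letters. Following Campbell~\cite{Camp}, we charge each codeword an increasing function $\varphi$ of its length. With bounds on the lengths, the problem is the one posed by Baer~\cite{Baer07}:
$$
\begin{array}{ll}
\mbox{Minimize} & \sum_i p_i\,\varphi(l_i-l_{\min})\\
\mbox{subject to} & \sum_i D^{-l_i}\le 1,\quad l_i\in\{l_{\min},\ldots,l_{\max}\}.
\end{array}
$$
Write $H=l_{\max}-l_{\min}$, with $H=\infty$ if there is no maximum. For convex $\varphi$, Package-Merge solves the problem in $O(n\min\{H,n\})$ time.

Much faster methods are known for linear penalties and, without a maximum length, for exponential ones. Shifting all lengths by one changes these penalties only affinely, so the best shape of an unconstrained subtree does not depend on its depth. The simplest penalty without this property is $\varphi(l)=\alpha l+\beta l^2$. Larmore~\cite{Larm} optimized it as a step in minimizing the delay in a queue, and it is a leading example in~\cite{Baer06,Baer07}. To our knowledge, no subquadratic algorithm was known for it.

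We give an $O(n^{3/2}\log^2 n)$-time algorithm for this penalty with real coefficients and no maximum length. With arbitrary length bounds, the algorithm handles every polynomial of fixed degree with nonnegative $b$-bit integer coefficients, in $O(nb\log n)$ further time. This covers every fixed integer moment of codeword length. The gain over Package-Merge appears once lengths can exceed about $\sqrt n$.

We then show that $\sqrt n$ is a real threshold. For binary codes with $\alpha$ and $\beta$ in the input, neither the exponent of Package-Merge below the threshold nor the exponent $3/2$ for unlimited lengths can be lowered, unless the Strong Exponential Time Hypothesis (SETH) fails in our machine model.

That model is the one in which Package-Merge is analyzed: a random-access machine that can also add, subtract, multiply, divide and compare real numbers at unit cost, but cannot round them. SETH~\cite{IP} asserts that there is no $\delta>0$ for which $\kappa$-SAT on $N$ variables is solvable in $O(2^{(1-\delta)N})$ time for every $\kappa$. Our reduction uses long numbers, so we need SETH for this machine, which is formally stronger than SETH for the word RAM.

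Section~\ref{prelim} reviews earlier work and proves that the Package-Merge lists vary monotonically with depth. Section~\ref{algorithm} gives the algorithm and Section~\ref{lower} the lower bound. Section~\ref{conclusion} lists the cases left open.

\section{Preliminaries}
\label{prelim}

The closest earlier results are the following, for sorted weights:
\begin{enumerate}
\item Without length bounds, linear and exponential penalties are minimized by greedy merging~\cite{Huff,Humb}.
\item For binary codes with linear penalty and a maximum length, the $O(nH)$ bound of Package-Merge~\cite{LaHi} was improved to $n^{1+o(1)}$ by Schieber~\cite{Schi} and to $O(n\log H)$ by Chi and Lian~\cite{ChLi}. These improvements need costs that are the same at every depth.
\item The quadratic penalty was solved in $O(n^3)$ time in~\cite{Larm}. Baer solved all convex penalties in $O(n^2)$ time~\cite{Baer06}, and in $O(nH)$ time for $D$-ary bounded-length codes~\cite{Baer07,Baer20}.
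\end{enumerate}
We borrow the representation of codes by paths~\cite{LaPr,Baer20,GoZh}, Monge matrix searching~\cite{SMAWK}, and persistent balanced trees~\cite{Myers}. In their dynamic algorithm for the linear penalty, Seddighin and Seddighin~\cite{SeSe} cut the weights along a shifted geometric grid and confine paths to corridors. The strips of Section~\ref{algorithm} are similar in spirit.

We now fix notation. Add at most $D-2$ symbols of weight zero so that $n\equiv1 \pmod{D-1}$. We may assume $D\le n$ and $D^{l_{\min}}<n\le D^{l_{\max}}$. Let $q_1\le\cdots\le q_n$ be the weights in \emph{increasing} order, and put
$$
S(a)=q_1+\cdots+q_a,\quad c_h=\varphi(h+1)-\varphi(h),\quad r_h=\frac{c_{h+1}}{c_h},\quad \bar x=\frac{n-1}{D-1},\quad \ell=\lceil\log_2 n\rceil+1 .
$$
Throughout, $c_h$ is positive and strictly increasing.

At each \defn{level} $0\le h<H$, symbol $i$ has a \defn{node} of width $D^{-l_{\min}-h-1}$ and weight $c_hq_i$. Let $x_0=(n-D^{l_{\min}})/(D-1)$. By~\cite[Theorem~2]{Baer07}, the least weight of a nodeset of width $x_0D^{-l_{\min}}$ is the optimal penalty minus $\varphi(0)S(n)$. Any such least nodeset yields an optimal code if each symbol receives length $l_{\min}$ plus its number of nodes. Indeed, moving a symbol's nodes to the first levels neither raises their weight nor lowers their width. At each level we may take the lightest nodes, which leads to the following description.

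\begin{definition}
A \defn{step} at level $h$ goes from an integer \defn{position} $x\ge0$ to a position $y\ge0$ with $0\le Dx-y\le n$. It takes $Dx-y$ nodes and costs $c_hS(Dx-y)$. Let $F_h(x)$ be the least cost of a path of steps that starts from $x$ at level $h$ and reaches $0$ by level $H$.
\end{definition}

We seek a path attaining $F_0(x_0)$. Positions above $\bar x$ have infinite cost. Define the list of scaled \defn{packages}
$$Q_h[y]=\bigl(F_{h+1}(y)-F_{h+1}(y-1)\bigr)/c_h,$$
omitting infinite entries, and let $B_h$ be the sorted merge of $q$ and $Q_h$, with symbols before packages in ties. The Package-Merge procedure~\cite{LaHi,Baer07} states that $Q_h$ is sorted, that $F_h(x)/c_h$ is the sum of the first $Dx$ entries of $B_h$, and hence that
\begin{equation}
Q_h[y]=r_h\sum_{j=D(y-1)+1}^{Dy}B_{h+1}[j]. \label{pm}
\end{equation}
One level takes $O(n)$ time. Let $\pi_h(x)$ be the number of packages among the first $Dx$ entries of $B_h$. It is the least endpoint of an optimal step from $x$. It is nondecreasing in $x$, and it does not decrease when $Q_h$ is lowered.

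Every optimal step from $x>0$ ends below $x$. To see this, note that a path from $x$ has positive cost, since its last nontrivial step takes at least $D$ nodes. It therefore becomes strictly cheaper when started one level earlier. So $F_{h+1}(y)\ge F_{h+1}(x)>F_h(x)$ for $y\ge x$. In particular, an optimal path has fewer than $n$ nontrivial steps, and all of the above holds for $H=\infty$.

\begin{lemma}\label{mono}
(a) If $H=\infty$ and $r_h$ is nonincreasing, then $Q_h\ge (r_h/r_{h+1})Q_{h+1}$ entrywise.

(b) Let $H$ be finite, $0<\eta\le1$, and $r_j\le 1+O(n^{-1/2})$ for $j\ge h$. There is $k=O(\log n\log(n/\eta))$ such that the following holds whenever $h+k+2\le H$. If $r_j/r_{j+1}\ge1+\eta$ for $h\le j<h+k$, then $Q_h\ge Q_{h+1}$. If $r_{j+1}/r_j\ge1+\eta$ for these $j$, then $Q_h\le Q_{h+1}$.
\end{lemma}

\begin{IEEEproof}
(a) Since $\pi_{h+1}(y)<y$, the sum in (\ref{pm}) is unchanged if only packages $1,\ldots,y-1$ are merged into $B_{h+1}$. The claim follows by induction on $y$.

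(b) By (\ref{pm}), $Q_h$ is a function of $(r_h,\ldots,r_{H-2})$ that is nondecreasing in each argument and proportional to the first. Delete the argument $r_{h+k}$ and call the resulting list $Q'$. Then $Q'\ge(1+\eta)Q_{h+1}$ in the first case, and $Q'\le Q_{h+1}/(1+\eta)$ in the second. It suffices to show that $Q'$ and $Q_h$ agree within a factor $1+\eta$. They belong to two instances that share $c_h,\ldots,c_{h+k}$.

In either instance, consider one of the first $k-\ell$ steps of an optimal path starting at level $h+1$. If it is nontrivial and ends at $x$, it takes at least $(D-1)x+1$ nodes. A balanced tree with $x$ internal nodes gives a path from $x$ to $0$ with at most $\ell$ steps, none taking more nodes than that. Finishing in this way costs at most $\Lambda=O(\log n)$ times the cost of the step. So each of these steps divides the remaining optimal cost by at least $1+1/\Lambda$.

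Follow the optimal path for $k-\ell$ steps and finish with a balanced tree. This path has the same cost in both instances, and its relative excess is at most $\zeta=\Lambda(1+1/\Lambda)^{-(k-\ell-1)}$. The two versions of $F_{h+1}$ thus agree within a factor $1+\zeta$. As $F_{h+1}(y)\le yc_hQ_h[y]$, the two lists agree within a factor $1+O(n\zeta)$. For suitable $k$ this is at most $1+\eta$.
\end{IEEEproof}

\section{A Subquadratic Algorithm}
\label{algorithm}

\begin{theorem}\label{upper}
For any $D$ and $l_{\min}$, an optimal code can be found deterministically
\begin{enumerate}
\item[(a)] in $O(n^{3/2}\log^2n)$ time, if $\varphi(l)=\alpha l+\beta l^2$ with real $\alpha\ge0$, $\beta>0$, and there is no maximum length;
\item[(b)] in $O(n^{3/2}\log^2n+nb\log n)$ time for any $l_{\max}$, if $\varphi$ is a polynomial of fixed degree at least $2$ with nonnegative integer coefficients of at most $b$ bits.
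\end{enumerate}
\end{theorem}

\textit{The key idea:} Package-Merge handles all positions at one level. We handle all levels at one position, and only at selected positions called terminals. The optimal route from a terminal to the next one moves monotonically with the starting level, so it changes rarely. Between changes its cost is a polynomial in the level.

Fix $\rho=1+C/\sqrt n$, where the constant $C\ge1$ depends only on the degree.

\begin{definition}
An interval of levels $J=[h_1,h_2]\subseteq[0,n]$ is \defn{regular} if $h_2+\ell<H$, if $r_h\le\rho$ for all $h\ge h_1$, and if the lists $Q_h$, $h\in J$, are entrywise nonincreasing in $h$ or entrywise nondecreasing in $h$.
\end{definition}

\subsection{Strips and terminals}

\begin{lemma}\label{strips}
For regular $J$ one can compute, in $O(n^{3/2}\log^2n)$ time, $O(n\log n)$ numbers $z_0\ge z_1\ge\cdots$ running from at least $\bar x$ to below $1$, and numbers $\Delta_t\ge0$ with $\sum_t\Delta_t=O(\sqrt n)$, such that, with $e_t=4+\Delta_t$,
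\begin{equation}
z_{t+1}\le x\le z_t\quad\Longrightarrow\quad z_{t+2}-e_{t+2}\le\pi_h(x)\le z_{t+1}+e_{t+1} \label{confine}
\end{equation}
for all $h\in J$ and all positions $x\le\bar x$.
\end{lemma}

\begin{IEEEproof}
Let $\nu(\theta)$ and $M_h(\theta)$ count the entries of $q$ and of $Q_h$ that are at most $\theta$. With $\theta'=\theta/(Dr_h)$, equation (\ref{pm}) shows that $M_h(\theta)$ is within $1$ of $(\nu(\theta')+M_{h+1}(\theta'))/D$. Iterating $\ell$ times gives
\begin{equation}
\sum_{j=1}^{\ell}D^{-j}\nu\bigl(\theta(D\rho)^{-j}\bigr)-3\;\le\; M_h(\theta)\;\le\;\sum_{j=1}^{\ell}D^{-j}\nu(\theta D^{-j})+3. \label{rank}
\end{equation}
Take $\theta_0\ge q_nD^\ell$ and $\theta_t=\theta_0D^{-t}$. Put $z_t=\sum_{j\ge1}D^{-j}\nu(\theta_{t+j})$, and let $\Delta_t$ be the difference of the two sums in (\ref{rank}) at $\theta_t$. Then $z_0\ge\bar x$, and
$$Dz_t=\nu(\theta_{t+1})+z_{t+1},\qquad |M_h(\theta_t)-z_t|\le e_t .$$
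Once $\theta_t$ is below every positive weight, $z_t<1$; we stop a few terms later.

Let $x\le z_t$. If the first $Dx$ entries of $B_h$ included more than $z_{t+1}+e_{t+1}$ packages, one of these would exceed $\theta_{t+1}$. The entries would then also include $\nu(\theta_{t+1})$ symbols, making more than $Dz_t$ in all. Similarly, let $x\ge z_{t+1}$. If the entries included fewer than $z_{t+2}-e_{t+2}$ packages, they would all be at most $\theta_{t+2}$ and would number fewer than $Dz_{t+1}$. This proves (\ref{confine}).

Try $\theta_0=q_nD^\ell\rho^i$ for the $\Theta(\sqrt n)$ values $i\ge0$ with $\rho^{i+1}\le2$. A weight $q$ contributes to the $j$th term of $\Delta_t$ only if $q\le\theta_{t+j}<q\rho^j$. This happens for at most $j$ pairs $(i,t)$. So the sum of $\Delta_t$ over all $i$ and $t$ is at most $n\sum_j jD^{-j}=O(n)$, and the best $i$ gives $O(\sqrt n)$.

Finally, we limit the range of $t$. For this computation only, shrink every ratio of consecutive positive weights that exceeds $D^{3\ell}$ to $D^{3\ell}$. No window $[\theta(D\rho)^{-\ell},\theta]$ spans such a gap. Each $\theta_t$ therefore corresponds to a threshold for the true weights that has the same counts $\nu$ throughout its window, and the proof of (\ref{confine}) applies with these thresholds. Now $t$ takes $O(n\ell)$ values, and each $i$ is evaluated by merging in $O(n\ell^2)$ time.
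\end{IEEEproof}

\begin{definition}
\defn{Strip} $t$ consists of the positions $x\le\bar x$ in $(z_{t+1},z_t]$. It is \defn{wide} if it has more than $\sqrt n$ positions and \defn{narrow} otherwise. A \defn{terminal} is the position $0$, a position in a narrow strip, or a position within distance $e_t$ of some $z_t$.
\end{definition}

There are at most $\sqrt n$ wide strips, and the nonterminals of each form an interval. The intervals $[z_t-\Delta_t,z_t+\Delta_t]$ have total length $O(\sqrt n)$, and widening them by $4$ adds $O(1)$ positions to each wide strip. Hence the wide strips together contain $O(\sqrt n)$ terminals.

By (\ref{confine}), $\pi_h$ maps strip $t$ to terminals or to nonterminals of strip $t+1$. A path that follows $\pi$ within $J$ therefore meets a terminal within $g=\lceil\sqrt n\rceil+1$ steps.

\subsection{Crossing a regular interval}

\begin{lemma}\label{cross}
Given $F_{h_2}$ for a regular interval $[h_1,h_2]$, one can compute $F_{h_1}$ in $O(n^{3/2}\log^2n)$ time. An optimal path across the interval from any one position can be recovered within the same bound.
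\end{lemma}

\begin{IEEEproof}
For each terminal $x$ we build the \defn{table} $(F_h(x))_{h\in J}$, stored as a persistent AVL tree~\cite{Myers}. Each vertex carries a polynomial, in the index relative to its first leaf, to be added to all leaves below it. For fixed degree, this polynomial can be passed to copies of the two children in constant time. A table has $O(n)$ entries. Thus reading an entry, extracting an interval, adding a polynomial and concatenating each take $O(\log n)$ time, and none of them alters an existing table.

First compute $F_h$ for the last $g$ levels of $J$ by Package-Merge. (If $J$ has at most $2g$ levels, treat all of them in this way.) These values supply the end of every table. The table of $0$ is zero. We process the other terminals in increasing order.

\textit{Legs.} Let $x$ be a terminal in strip $t$, and let $h_1\le h\le h_2-g$. The \defn{leg} $y(h)$ is the path that follows $\pi$ from $x$ at level $h$ up to the next terminal. Its $i$th position lies in the \defn{layer}
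$$Y_i=\{\,0\le y<x:\ z_{t+i+1}-e_{t+i+1}\le y\le z_{t+i}+e_{t+i}\,\}.$$
We keep the layers up to the first one that contains only terminals. Their total size $W(x)$ is $O(\sqrt n)$ plus the size of the run of wide strips directly after strip $t$. Each run directly follows at most one narrow strip, which has at most $\sqrt n$ positions. Wide strips have $O(\sqrt n)$ terminals in all. Therefore
\begin{equation}
\sum_x W(x)=O(n^{3/2}). \label{total}
\end{equation}

In a layer other than the last, each terminal lies below or above all nonterminals. Pad a leg that ends there with entries $-\infty$ or $+\infty$, respectively. Legs are now vectors of one length. Since $\pi_h(y)$ is monotone in both $h$ and $y$, induction on the coordinate shows that $y(h)$ is coordinatewise monotone in $h$.

Give each candidate vector the cost of its steps plus $F_{h+i}(z)$, where $z$ is the terminal it reaches and $i$ is its number of steps. This is a sum of terms that each depend on two adjacent coordinates, and $y(h)$ is its lexicographically least minimizer.

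\textit{Finding all legs.} Suppose $y(h')$ and $y(h'')$ are known, and let $h$ be midway between $h'$ and $h''$. Then $y(h)$ lies between these vectors, so it agrees with them wherever they agree. Each maximal run of the other coordinates is a separate shortest path problem with fixed neighbors. We solve it backward, one layer at a time, reading the values at terminals from their tables.

Each layer asks for the leftmost row minima of a matrix of the form $c\,S(Dy-y')+G(y')$. After deleting infinite columns and continuing $S$ outside $[0,n]$ with arbitrarily steep slopes, this matrix is Monge, because $S$ is convex. Its row minima take linear time~\cite{SMAWK}. So $y(h)$ is found in $O(w\log n)$ time, where $w$ is the sum over the layers of the difference in rank between $y_i(h')$ and $y_i(h'')$.

Find the two extreme legs using the whole layers, and then recurse on halves. Pass down only the differing runs with their neighbors, and stop when the two vectors are equal or the levels are adjacent. By monotonicity, the values of $w$ at one depth of the recursion sum to $O(W(x))$. In $O(W(x)\log^2n)$ time we obtain, in order of $h$, all $O(W(x))$ changes of a coordinate.

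\textit{Building the table.} Sweep through these changes. Maintain the pair $(z,i)$, and the total cost of the steps as a polynomial in $h$. One change affects $O(1)$ terms. Between changes, $F_h(x)$ is this polynomial plus $F_{h+i}(z)$. That part of the table is obtained from the table of $z$ by one extraction and one addition. By (\ref{total}), all tables are built in $O(n^{3/2}\log^2n)$ time.

\textit{The other positions.} Run the dynamic program from level $h_1+g$ back to $h_1$ by matrix searching. Use the tables at terminals, and start the nonterminals at $\infty$. Every finite value computed is the cost of a path. At level $h_1$ the values are exact, because some optimal path meets a terminal within $g$ steps. This takes $O(ng\log n)$ time.

To recover a path, recompute one leg at each terminal visited. No terminal other than $0$ is visited twice, so (\ref{total}) bounds this work as well.
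\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
In both cases $c_h$ is a polynomial in $h$ with nonnegative coefficients. If its degree is $d$, then $r_h\le(1+1/h)^d$, so $r_h\le\rho$ for $h\ge\sqrt n$.

(a) Here $r_h$ is decreasing. Replace $r_h$ by $r_n$ for $h>n$; no optimal path from $x_0$ is affected. Now $Q_n=Q_{n+1}$, so (\ref{pm}) yields this list entry by entry, and hence $F_n$, in $O(n)$ time. By Lemma~\ref{mono}(a), the interval $[\lceil\sqrt n\rceil,n]$ is regular. Apply Lemma~\ref{cross} to it and Package-Merge to the remaining levels.

(b) We may assume $H\le n$. The integer polynomial $c_{h+1}^2-c_hc_{h+2}$ is nonzero, since $r_h$ is not constant, so it has $O(1)$ roots. At any other integer $h\le n$, either $r_h/r_{h+1}$ or its reciprocal is at least $1+\eta$, where $\log(1/\eta)=O(b+\log n)$. By Lemma~\ref{mono}(b), all but $O(\sqrt n+(b+\log n)\log n)$ levels lie in $O(1)$ regular intervals, which a scan of the levels finds. Apply Lemma~\ref{cross} to these intervals and Package-Merge to the other levels.
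\end{IEEEproof}

\section{A Matching Lower Bound}
\label{lower}

\begin{theorem}\label{hard}
Consider $D=2$, $l_{\min}=0$ and $\varphi(l)=\alpha l+\beta l^2$, with $\alpha,\beta>0$ part of the input. Assume SETH for the unit-cost machine. Then, for every $\delta>0$, no algorithm finds an optimal code
\begin{enumerate}
\item[(a)] in $O(n^{3/2-\delta})$ time when there is no maximum length, or
\item[(b)] in $O(n^{1+a-\delta})$ time when $l_{\max}=\lfloor n^a\rfloor$, for any fixed $0<a\le1/2$.
\end{enumerate}
\end{theorem}

The algorithm exploits the fact that optimal paths from one position are ordered by their starting level. The hard instance avoids this order. Its heavy symbols, the \defn{selector}, create about $L$ tied paths whose final positions decrease as their final levels increase. Among the light symbols, the \defn{core}, these paths branch into $LR$ tied paths each, and every branch tests one truth assignment.

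Here $L$ and $R\ge L$ are polynomially related powers of two, and $\tO$ hides powers of $\log L$. The letters introduced in Section~\ref{algorithm} are reused with new meanings.

\subsection{Encoding a formula}

Take a $\kappa$-CNF formula on $N$ variables. Let $M_1\le L/9$ and $M_2\le LR/24$ be the largest possible products of consecutive primes starting from $5$. A pair of integers $(\xi,\tau)$ encodes an assignment as follows. For each prime $p\mid M_1$, the lowest $\lfloor\log_2p\rfloor$ bits of $\tau\bmod p$ are the values of that many variables. The primes dividing $M_2$ are used in the same way with $\xi$.

These primes have size $O(\log L)$, and there are $o(\log L)$ of them. So we may choose $L$ with
\begin{equation}
2^N=(L^2R)^{1-o(1)} \label{vars}
\end{equation}
such that every assignment is encoded. The pairs that falsify a given clause form $\tO(1)$ residue classes modulo a product of at most $\kappa$ of the primes. There are $O(N^\kappa)$ clauses. Hence $(\xi,\tau)$ satisfies the formula exactly when it avoids a list of $\tO(1)$ \defn{forbidden classes}, each with a modulus prime to $6$.

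\subsection{The core}

We first describe an integer program with \defn{blocks} $k=1,\ldots,K$. Block $k$ has a size $g_k\in\{1,2\}$, and $t_k=g_1+\cdots+g_k$. For integers $\tau$ and $\xi_0,\ldots,\xi_K$ with $\xi_K=0$, put $a_k=2^{g_k}\xi_{k-1}-\xi_k$ and
$$
E=\sum_{k=1}^K2^{-t_k}\bigl(\psi_k(a_k)-t_k\tau a_k\bigr),\qquad
\psi_k(a)=\tfrac12 s_ka^2+u_ka+\tfrac14 s_k\,[a\mbox{ is marked in block }k].
$$
Each $\psi_k$ is convex on the integers, whatever the marks.

Each block $k<K$ has a \defn{type} $(g_k,m_k)$ and an \defn{offset} $\gamma_k$, which determine the coefficients. Start with $g_K=1$, $u_K=v_{K-1}=0$, $e_{K-1}=1$ and $d_{K-1}=2s_K=3/(8R)$. For $k=K-1,\ldots,1$, put $\lambda_k=m_k2^{-g_k}$ and
$$
s_k=\frac{\lambda_kd_k}{1-\lambda_k},\quad u_k=v_k+\frac{\gamma_kd_k}{1-\lambda_k},\quad \rho_k=\frac{(1-\lambda_k)e_k}{d_k},\quad \omega_k=2^{-t_k-1}(s_k+d_k),
$$
$$
d_{k-1}=m_kd_k,\qquad e_{k-1}=g_k+\lambda_ke_k,\qquad v_{k-1}=v_k+\gamma_kd_k .
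$$
Let $V_k(\xi)=2^{-t_k}\bigl(\frac12d_k\xi^2+(v_k-(t_k+e_k)\tau)\xi\bigr)$. Ignoring marks, the last term of $E$ is $V_{K-1}(\xi_{K-1})$. Completing the square shows that the $k$th term plus $V_k(\xi_k)$ equals $V_{k-1}(\xi_{k-1})$ plus the $k$th summand below. Thus
\begin{equation}
E=V_0(\xi_0)+\sum_{k<K}\omega_k\Bigl((\xi_k-m_k\xi_{k-1}-\rho_k\tau-\gamma_k)^2-(\rho_k\tau+\gamma_k)^2\Bigr)+(\mbox{cost of marks}). \label{squares}
\end{equation}

The blocks are, in order:
\begin{enumerate}
\item One \defn{round} for each $d=L/2,L/4,\ldots,1/R$. It starts with blocks of types $(1,1)$ and $(2,2)$, both with offset $0$. It continues with $N_d=\max\{1,d/2\}$ blocks of type $(2,1)$, with offsets $i/N_d-\frac12$ for $0\le i<N_d$.
\item The \defn{checker}, whose blocks have type $(2,1)$ and are numbered $j=0,1,\ldots$ Block $0$ has offset $0$. Each forbidden class then has two consecutive blocks, with offsets $\frac12$ and $-\frac12$.
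\item Block $K-1$, of type $(2,\frac83)$ and offset $0$, and block $K$.
\end{enumerate}
We have $e_{K-2}=\frac83$ and $d_{K-2}=1/R$. Type $(2,1)$ preserves the value $e=\frac83$. Type $(2,2)$ takes it to $\frac{10}3$, and type $(1,1)$ takes that back to $\frac83$. So a block of type $(2,1)$ has $d_k=d$ and $\rho_k=2/d$ in round $d$, and has $\rho_k=2R$ in the checker. The other two blocks of round $d$ have $\rho_k=O(1/d)$. Also $d_0=L$ and $K=O(L)$.

Only the checker has marks. Let $U_j(\xi,\tau)=3\xi+2R(3j-1)\tau$. Block $0$ marks every $a\not\equiv0\pmod 8$. Suppose blocks $j$ and $j+1$ belong to the forbidden class of $(\xi',\tau')$ modulo $\mu$.
\begin{itemize}
\item Block $j$ marks those $a\equiv0\pmod8$ with $a\equiv U_j(\xi',\tau')\pmod\mu$.
\item Block $j+1$ marks all odd $a$, and those $a\equiv4\pmod 8$ with $a-4\equiv U_{j+1}(\xi',\tau')\pmod\mu$.
\end{itemize}

Finally we bound the variables. Let $Z=\tO(1)$ be a sufficiently large power of two. Put $X_k=ZL\max\{1,1/d_k\}$ for $k\le K-2$, and $X_{K-1}=X_{K-2}$, $X_K=0$. Let $A_k=2^{g_k}X_{k-1}-X_k$. Then $A_k\ge X_{k-1}$, and
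\begin{equation}
\sum_{j>k}2^{t_k-t_j}A_j=X_k,\qquad LR\le\sum_kA_k=\tO(LR). \label{ranges}
\end{equation}
Let $E(\xi_0,\tau)$ be the minimum of $E$ subject to $|a_k|\le A_k$ for all $k$. A value of $\xi_k$ has a feasible continuation exactly when $|\xi_k|\le X_k$. This follows from (\ref{ranges}) by raising the $a_j$, $j>k$, from $-A_j$ one unit at a time, in order of $j$.

Let $E^*(\tau)$ be the value of (\ref{squares}) at $\xi_0=-\tau$ when the marks are ignored, the square containing $\xi_k-m_k\xi_{k-1}$ is minimized over the integers for each $k\le K-2$, and that square is replaced by zero for $k=K-1$. Since $m_k$ is an integer for $k\le K-2$, these minima do not depend on the $\xi_k$. Hence $E(-\tau,\tau)\ge E^*(\tau)$, and $E^*(\tau)$ can be computed in $O(K)$ time.

\begin{lemma}\label{core}
If the formula is satisfiable, then $E(-\tau,\tau)=E^*(\tau)$ for some $0\le\tau<L$. Otherwise $E(-\tau,\tau)\ge E^*(\tau)+2^{-O(L)}$ for all $|\tau|\le X_0$.
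\end{lemma}

\begin{IEEEproof}
Call a sequence \defn{nearest} if each $\xi_k$, $1\le k\le K-2$, is an integer nearest to $m_k\xi_{k-1}+\rho_k\tau+\gamma_k$. A sequence attains $E^*(\tau)$ exactly when it is nearest, meets no mark, and makes the square of block $K-1$ vanish. Any other sequence exceeds $E^*(\tau)$ by at least $2^{-t_K}L^{-O(1)}$.

Consider a nearest sequence that enters the checker with value $\xi$. Block $0$ avoids its marks exactly when $8\mid\xi$, and then $8$ divides every $U_j(\xi,\tau)$. Suppose the pair of blocks $j,j+1$ is entered with value $\xi+2Rj\tau$. The two blocks add $2R\tau+i$ and $2R\tau-i'$, for any choice of $i,i'\in\{0,1\}$. Their values of $a$ are
$$U_j(\xi,\tau)-i\qquad\mbox{and}\qquad U_{j+1}(\xi,\tau)+3i+i'.$$
The marks on odd values force $i=i'$, so the next pair is entered with $\xi+2R(j+2)\tau$. The choice $i=0$ is marked exactly when $U_j(\xi,\tau)\equiv U_j(\xi',\tau')\pmod\mu$. The choice $i=1$ is marked exactly when the same congruence holds for $U_{j+1}$. As $\mu$ is prime to $6$, both hold exactly when $(\xi,\tau)$ lies in the forbidden class. So all marks can be avoided if and only if $8\mid\xi$ and $(\xi,\tau)$ satisfies the formula. This proves the second claim.

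For the first claim, fix a satisfying assignment. Choose $0\le\tau<L$ divisible by $9$ and with the required residue modulo $M_1$. In a round with $d\ge2$, the $i$th block of type $(2,1)$ adds $\lfloor(\tau+i)/N_d\rfloor$. It may add one less when $N_d\mid\tau+i$, which holds for exactly one $i$. By Hermite's identity, these blocks together add $\tau$ or $\tau-1$, at our choice. For $d\le1$, the single such block adds $2\tau/d$ or one less.

Fix the roundings in the other blocks. Each round then doubles the value, adds a constant, and subtracts $0$ or $1$ at our choice. After the $\log_2(LR)$ rounds, $\xi$ can be any of $LR$ consecutive integers. Choose it divisible by $24$ and with the required residue modulo $M_2$. All marks can now be avoided. The square of block $K-1$ can be made zero, because $\frac83\xi_{K-2}+\frac89R\tau$ is an integer.

It remains to check the bounds. The quantity $\xi_k+\tau$ starts at $0$, and round $d$ doubles it and adds $O(L/d)$. It is thus $O((L/d)\log L)$ after round $d$. Within a round it differs from its initial value, or twice that, by $O(L+L/d)$. Each checker block adds $O(LR)$. So $|\xi_k|=\tO(L\max\{1,1/d_k\})$, and $|a_k|\le X_{k-1}\le A_k$ for large enough $Z$.
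\end{IEEEproof}

We now realize this program by symbols. Put $w=2X_0$, a power of two. The selector will have $O(w^2)$ symbols, so the total number is $n=\tO(LR)$, and it is known before any weight is chosen. Let
$$\epsilon=4^{-n^2},\qquad c_h=1+\epsilon h,\qquad\mbox{that is,}\quad\varphi(l)=(1-\tfrac\epsilon2)\,l+\tfrac\epsilon2\, l^2 .$$
Only levels $h\le n$ will matter. The notation $O(\epsilon^j)$ hides factors $2^{O(n)}$. Each weight will be within $O(\epsilon)$ of a \defn{limit weight}, which is a multiple of $2^{-t_K}$. A strict inequality between costs in the limit therefore also holds for the true costs.

Let $h_0$ be a level to be fixed below. For each block $k$ and each $-A_k<a\le A_k$, the core has one symbol of weight
$$2^{-t_k}\Bigl(1-\epsilon t_k+\epsilon^2\bigl(\psi_k(a)-\psi_k(a-1)+t_k(h_0+t_k-1)\bigr)\Bigr).$$
Let $n_0$ be the number of core symbols, and put $z_0=n_0-2w$ and $z_1=n_0-w$. Every selector symbol will have limit weight at least $1$.

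\begin{lemma}\label{embed}
For $z_0\le x\le z_1$,
\begin{equation}
F_h(x)=\Psi_h(x)+\epsilon^2E(x-z_0-X_0,\;h-h_0)+O(\epsilon^3), \label{expand}
\end{equation}
where $\Psi_h$ is an affine function of slope $1+\epsilon(h-1)$. Given the total weight of each block, $\Psi_h$ can be computed in $O(K)$ time.
\end{lemma}

\begin{IEEEproof}
As in Section~\ref{prelim}, $F_h(x)$ is the least value of $\sum_iq_i(\varphi(h+j_i)-\varphi(h))$ over depths $j_i\ge0$ with $\sum_i2^{-j_i}\le n-x$. In the limit this cost is $\sum_iq_ij_i$, which is at least $\sum_i(q_ij_i+2^{-j_i})-(n-x)$. The $i$th summand is least at $j_i=0$ for a selector symbol. For a symbol of block $k$ it is least exactly at $j_i\in\{t_k-1,t_k\}$.

Use only these depths, and let $A_k+a_k$ symbols of block $k$ have depth $t_k$. By (\ref{ranges}), the constraint holds with equality exactly when $\sum_k2^{-t_k}a_k=x-z_0-X_0$. This says that the $a_k$ come from an integer sequence with $\xi_0=x-z_0-X_0$ and $\xi_K=0$. Feasible sequences exist, so they describe all solutions that are optimal in the limit. The true optimum is among these solutions.

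Put $\tau=h-h_0$. Moving symbol $a$ of block $k$ from depth $t_k-1$ to $t_k$ costs its weight times $c_{h+t_k-1}$, which is
$$2^{-t_k}\Bigl(1+\epsilon(h-1)+\epsilon^2\bigl(\psi_k(a)-\psi_k(a-1)-t_k\tau\bigr)\Bigr)+O(\epsilon^3).$$
By convexity the symbols moved are those with $a\le a_k$. Summing gives (\ref{expand}).
\end{IEEEproof}

In particular, packages $z_0+1,\ldots,z_1$ have limit weight $1$. Package $z_1$ comes from two entries of positive limit weight, so the first $2z_1$ entries of each list $B_h$ have limit weight below $1$. Since $2z_1=n_0+z_0$, these entries are exactly the core symbols and packages $1,\ldots,z_0$. Hence the only optimal step from $z_1$ goes to $z_0$. Moreover, the packages after $z_1$ are formed only from selector symbols and packages after $z_0$.

\subsection{The selector}

We first design the paths and then choose weights that enforce them. Divide the positions from $z_0$ upward into \defn{bands} $t=0,\ldots,T$. Band $t$ starts at $z_t$ and has $w_t$ positions. Bands $0,\ldots,w$ have $w_t=w$. Above them lie \defn{stages} $i=\log_2w,\ldots,2,1$, in this order. Stage $i$ consists of $w+2$ bands with $w_t=2^i$. Directly below each stage $i<\log_2w$ lies one extra \defn{halving} band with $w_t=2^i$. All other bands $t\ge1$ are \defn{plain}; they have $w_t=w_{t-1}$. There are $O(w^2)$ positions in these bands, and $T=O(w\log w)$.

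Position $z_t+j$ of band $t$ has \defn{height} $t+j/w_t$. For $x\ge z_1$, let $f(x)$ be the position whose height is one less. The step from $x$ to $f(x)$ is \defn{fast}, and the step to $f(x)+1$ is \defn{slow}. Note that $f(x)\le x-2$.

\begin{definition}
For $1\le\sigma\le w$, \defn{route} $\sigma$ starts from $z_T$ at level $1$ and ends on reaching band $0$. Its first $\sigma$ steps in each stage are slow, and all its other steps are fast. For $1\le j<w$, \defn{fork} $j$ is the position of height $T-j/2$.
\end{definition}

\begin{lemma}\label{routes}
(a) For $0\le t\le w$, route $\sigma$ visits $z_t+w-\sigma$ at level $T+\sigma-t$.

(b) At any position, every fast departure of a route occurs at a strictly smaller level than every slow departure. The only exceptions are at fork $j$ and level $j+1$, where route $j$ is fast and the routes $\sigma>j$ are slow.
\end{lemma}

\begin{IEEEproof}
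A slow step in stage $i$ lowers the height by $1-2^{-i}$; say that it adds $2^{-i}$ to the \defn{lag}. The level always equals $1+T-\mbox{height}+\mbox{lag}$. After all stages route $\sigma$ has lag $\sigma(1-1/w)$, which gives (a).

In stage $1$, slow departures occur at height $T-j/2$ with lag $j/2$. A route that departs fast from there has $\sigma\le j$ and lag $\sigma/2$. This proves (b) in stage $1$.

Now let $i\ge2$, and let $t$ be the top band of stage $i$. Every route enters the stage in band $t$. Suppose that route $\sigma$ departs slow from $x$ after $j<\sigma$ steps in this stage, and that route $\sigma'$ departs fast from $x$. The height of $x$ is at least $t-j(1-2^{-i})$ and at most $t-(\sigma'-1)(1-2^{-i})$. So $j\ge\sigma'-1$, and $\sigma>\sigma'$ because the routes are distinct. The lag of $\sigma$ at $x$ exceeds that of $\sigma'$ by
$$(\sigma-\sigma')(1-2^{1-i})+(j-\sigma')2^{-i}\ge1-3\cdot2^{-i}>0 .$$
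\end{IEEEproof}

Set $h_0=T+X_0$. Route $\sigma$ then ends where (\ref{expand}) involves $E(-\tau,\tau)$, with $\tau=\sigma-X_0$. Its \defn{reference cost} is the cost of its steps, plus $\Psi$ at its end, plus $\epsilon^2E^*(\tau)$.

A fast step from $x$ takes $a(x)=2x-f(x)$ nodes, and $a(z_1)=n_0$. For $x>z_1$, the difference $a(x)-a(x-1)$ is $1$ if $x-1$ lies in a plain band and $0$ otherwise. In the first case we create symbol number $a(x)$, called the \defn{switch} of $x$, with the same limit weight as package $f(x)+1$. The switches of the positions $x\le z_T$ form the selector. Every slow step of a route starts at a position that has a switch. Also $n=a(z_T)=z_T+2$, so the optimal penalty is $c_0S(n)+F_1(z_T)$.

Let $P[y]$ be the limit weight of package $y$. By induction on $x$, and up to ties in the limit, the first $2x$ entries of a list are the symbols up to $a(x)$ and the packages up to $f(x)$. Hence
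\begin{equation}
P[x]=P[f(x-1)+1]+P[f(x-1)+2]\qquad(x>z_1). \label{limit}
\end{equation}
It follows that $P[x+1]\le2P[x]$ for $x>z_0$, and that $2^{t-1}\le P[z_t]\le4^t$ for $t\ge1$.

The gaps $G(y)=P[y+1]-P[y]$ satisfy $G(z_1)=1$ and, by (\ref{limit}),
$$G(x)\ge G(f(x))+G(f(x)+1)\qquad(x>z_1).$$
By induction $G$ is positive on $[z_t-t+1,z_t]$ for $1\le t\le w$. A second induction then gives
\begin{equation}
G(z_t)>0\quad(1\le t\le w),\qquad G(y)>0\quad(y>z_{w-1}). \label{gaps}
\end{equation}

\begin{lemma}\label{selector}
The weights of the switches can be computed in $\tO(n+L^3)$ time so that all routes have the same reference cost and every optimal path from $z_T$ at level $1$ begins with a route.
\end{lemma}

\begin{IEEEproof}
\textit{Approximate lists.} We compute values $\tilde Q_h[y]$, $y>z_0$, with relative error at most $\epsilon^2/10$. For $y\le z_1$, by (\ref{expand}), it suffices to know $E(\xi_0,\tau)$ within $1/100$. The $k$th term of $E$ is at most $2^{-t_k}n^{O(1)}$ in absolute value. We may therefore keep only the first $O(\log n)$ blocks and leave the last value $\xi_k$ free in $[-X_k,X_k]$. These blocks have $X_k=X_0$, so dynamic programming takes $\tO(w^2)$ time per level.

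For $y>z_1$ we use (\ref{pm}), advancing the merges of all levels together in order of $y$. Sums and order statistics preserve relative error. A switch is defined as soon as the package $f(x)+1$ that it matches is known. This is early enough, since a package uses only entries of smaller limit weight. In the limit, a package is at least $3/2$ times each of its two entries, and $P\le 4^T$. So the recurrence has depth $O(T)$, and only $O(T)$ levels are needed. The total time is $\tO(w^2T)=\tO(L^3)$.

\textit{Ordinary switches.} Suppose that $x$ has a switch and is not a fork. Let $h$ be the last level at which a route departs fast from $x$, or $0$ if there is none. Give the switch the weight $(1-\epsilon^2/4)\tilde Q_h[f(x)+1]$. Since $r_h/r_{h+1}\ge1+\epsilon^2/2$, Lemma~\ref{mono}(a) gives
\begin{equation}
Q_{h+1}[f(x)+1]<q_{a(x)}<Q_h[f(x)+1]. \label{switch}
\end{equation}
Each new package or switch adds at most a constant multiple of $\epsilon$ to the relative deviation from the limit weights, so the deviations are $O(\epsilon)$ as required.

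Let $x>z_1$ lie in one of the bands $1,\ldots,w$. Exactly one route visits $x$, at some level $h$. We claim that
$$q_{a(x)}<Q_h[f(x)+1]<q_{a(x)+1}.$$
The first inequality is (\ref{switch}). If $x+1$ is in the same band, it is visited at level $h-1$, by Lemma~\ref{routes}(a). Then (\ref{switch}) for $x+1$ gives $q_{a(x)+1}>Q_h[f(x)+2]\ge Q_h[f(x)+1]$. If $x+1=z_{t+1}$, the second inequality follows from $G(z_t)>0$. So these switches are in sorted order, and the fast step is the only optimal one from $x$ at level $h$. The same was shown above for $x=z_1$.

In higher bands, (\ref{gaps}) fixes the order of all relevant list entries, except between a switch and the package that it matches. Thus only the fast step is optimal at a position without a switch. At a position with a switch, only the fast and slow steps can be optimal. If that position is not a fork, (\ref{switch}) and Lemma~\ref{mono}(a) make the fast step strictly better up to level $h$ and the slow step strictly better afterward. By Lemma~\ref{routes}(b), this agrees with every route.

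\textit{Forks.} The forks are reached in the order $j=w-1,\ldots,1$. Routes $j$ and $j+1$ coincide up to fork $j$. From there on, the switch of this fork is taken once by route $j$ and never by route $j+1$, and all other symbols taken have already been defined. Choose its weight so that the two reference costs are equal. This takes $O(T+K)$ time, and by induction all routes $\sigma\ge j$ then have equal reference cost.

Also by induction, optimal paths from the two successors of this fork $x$, at level $j+2$, follow routes. By (\ref{expand}), their true costs differ from the corresponding reference costs by at most $\epsilon^2n^{O(1)}$. The switch is therefore within $\epsilon^2n^{O(1)}$ of $Q_{j+1}[f(x)+1]$. This package has limit weight at least $2^{w-1}$, and $w=n^{\Omega(1)}$, so the relative difference is less than $\epsilon^2/10$. Hence the switch has the required limit weight, and it is lighter than $Q_h[f(x)+1]$ for all $h\le j$. All earlier visits to the fork are forced to be fast, as they should be. At level $j+1$, either step continues a route.
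\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{hard}]
Let $C^*$ be $c_0S(n)$ plus the common reference cost. By Lemmas~\ref{embed} and~\ref{selector}, the optimal penalty is
$$C^*+\epsilon^2\min_{-X_0<\tau\le X_0}\bigl(E(-\tau,\tau)-E^*(\tau)\bigr)+O(\epsilon^3).$$
By Lemma~\ref{core}, this is less than $C^*+\epsilon^{5/2}$ exactly when the formula is satisfiable. The instance and this threshold are computed in $\tO(LR+L^3)$ time, and the penalty of a given code in $O(n)$ time. There is an optimal code of maximum length at most $T+w+t_K=\tO(L)$.

For (b), assume without loss of generality that $\delta<a$, and take $R=\Theta(L^{1/a-1+\delta})$. Then $n=L^{1/a+\delta+o(1)}$, so for large $L$ the limit $\lfloor n^a\rfloor$ does not change the optimum. Since $a\le1/2$,
$$(1/a+\delta)(1+a-\delta)\le 1/a+1\qquad\mbox{and}\qquad 3\le1/a+1 .$$
An $O(n^{1+a-\delta})$-time algorithm would thus decide the formula in time $L^{1/a+1+o(1)}$. By (\ref{vars}), $2^N=L^{1/a+1+\delta-o(1)}$. The time is therefore $O(2^{(1-\delta')N})$ for some $\delta'>0$ that does not depend on $\kappa$, contradicting SETH. For (a), use the same instances with $a=1/2$ and omit the limit.
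\end{IEEEproof}

\section{Remaining Cases}
\label{conclusion}

Under the stated hypothesis, Theorems~\ref{upper}(a) and~\ref{hard}(a) show that binary coding with a general quadratic penalty has arithmetic complexity $n^{3/2\pm o(1)}$. The lower bound needs a very small ratio $\beta/\alpha$ and weights of high precision. It does not exclude a faster algorithm for the single penalty $l^2$, and it says nothing about bit complexity.

The upper bound uses the fact that the shifts of $c_h$ span a space of fixed dimension, so it does not cover nonintegral moments. It also uses as much space as time, whereas Package-Merge can be run in linear space. We leave open whether the $O(nb\log n)$ term in Theorem~\ref{upper}(b) can be removed.

\begin{thebibliography}{99}
\bibitem{SMAWK} A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor, and R.~Wilber, ``Geometric applications of a matrix-searching algorithm,'' \emph{Algorithmica}, vol.~2, pp.~195--208, 1987.
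\bibitem{Baer06} M.~B. Baer, ``Source coding for quasiarithmetic penalties,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4380--4393, 2006.
\bibitem{Baer07} M.~B. Baer, ``$D$-ary bounded-length Huffman coding,'' arXiv:cs/0701012, 2007.
\bibitem{Baer20} M.~B. Baer, ``Twenty (or so) questions: $D$-ary length-bounded prefix coding,'' arXiv:cs/0602085, 2006.
\bibitem{Camp} L.~L. Campbell, ``Definition of entropy by means of a coding problem,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~6, pp.~113--118, 1966.
\bibitem{ChLi} S.~Chi and J.~Lian, ``A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194, 2026.
\bibitem{GoZh} M.~Golin and Y.~Zhang, ``A dynamic programming approach to length-limited Huffman coding,'' arXiv:0806.4899, 2008.
\bibitem{Huff} D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.
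\bibitem{Humb} P.~A. Humblet, ``Generalization of Huffman coding to minimize the probability of buffer overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~2, pp.~230--232, 1981.
\bibitem{IP} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~2, pp.~367--375, 2001.
\bibitem{Larm} L.~L. Larmore, ``Minimum delay codes,'' \emph{SIAM J. Comput.}, vol.~18, no.~1, pp.~82--94, 1989.
\bibitem{LaHi} L.~L. Larmore and D.~S. Hirschberg, ``A fast algorithm for optimal length-limited Huffman codes,'' \emph{J. ACM}, vol.~37, no.~3, pp.~464--473, 1990.
\bibitem{LaPr} L.~L. Larmore and T.~M. Przytycka, ``Constructing Huffman trees in parallel,'' \emph{SIAM J. Comput.}, vol.~24, no.~6, pp.~1163--1169, 1995.
\bibitem{Myers} E.~W. Myers, ``Efficient applicative data types,'' in \emph{Proc. 11th ACM Symp. Principles of Programming Languages}, 1984, pp.~66--75.
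\bibitem{Schi} B.~Schieber, ``Computing a minimum weight $k$-link path in graphs with the concave Monge property,'' \emph{J. Algorithms}, vol.~29, no.~2, pp.~204--222, 1998.
\bibitem{SeSe} M.~Seddighin and S.~Seddighin, ``Fully dynamic Huffman coding in truly sublinear time,'' arXiv:2612.34503, 2026.
\end{thebibliography}

\end{document}
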